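# How many homonyms make a categorial grammar discrete?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorial grammar is $k$-discrete if it becomes discrete, in the sense of Besombes and Marion, when each word is split into $k$ homonyms. The same operation on rigid grammars gives the infinite hierarchy of $k$-valued grammars. We show that the $k$-discrete hierarchy collapses. Over a vocabulary of $n$ words, every categorial grammar has the same structures as a $k$-discrete one, up to finitely many exceptions, if and only if $k^2\ge 8n$. For an individual grammar, it is enough that $k^2$ exceeds the growth rate of its set of structures. When no exception is allowed, the collapse occurs at a level between $8n$ and $16n$.

**Mathematics Subject Classification.** 68Q45, 68Q32, 03B47.

**Keywords and phrases.** Classical categorial grammar, discrete grammar, homonymy, reversible tree language, grammatical inference.

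## 1. Introduction

A rigid categorial grammar gives one type to each word. A $k$-valued grammar is one that becomes rigid when each word is split into $k$ homonyms, and Kanazawa [8] proved that these classes form an infinite hierarchy. Besombes and Marion [3] weakened rigidity to *discreteness*, a counterpart of the reversibility of Angluin [1] and Sakakibara [11]. They showed that discrete grammars can be learned from functor-argument structures (FA-structures), and observed that some $k$-valued grammars are not discrete.

We ask how far from discrete a grammar can be. How many homonyms per word are needed to make it discrete, if its FA-structures must be kept? One homonym per type is enough, but this number depends on the grammar. We show that a bound depending only on the vocabulary exists. For $n$ words, and up to finitely many structures, the optimal bound is exactly
$$\big\lceil\sqrt{8n}\,\big\rceil$$
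(Theorem 6.2). More precisely, if a grammar has about $\lambda^m$ structures with $m$ words, then any $k>\sqrt\lambda$ suffices (Theorem 5.5). The information to be added to each word is thus half the entropy of the language. Without the finite exceptions the optimal bound is linear in $n$, and we determine it only within a factor of two (Theorem 6.4).

Sakakibara [11] showed that reversible context-free grammars generate all context-free languages, but his normal form changes the structures. Renaming letters in order to enter a learnable class goes back at least to García, Vidal and Casacuberta [6]. The closest results that we know are due to Crespi Reghizzi and San Pietro. They proved that every regular language is the image of a strictly locally testable one with two copies of each letter [4], and later treated trees [5]. We borrow their idea of spreading the code of a state over many letters. Discreteness, however, requires determinism towards every argument as well as towards the result, and no constant number of copies suffices. We know of no earlier grammar-independent bound for discrete grammars or reversible tree languages.

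## 2. Categorial grammars and FA-structures

### 2.1. Flat grammars

We use the terminology of [3]. The vocabulary $\Sigma$ has $n\ge1$ elements, from now on called letters. The primitive types are the elements of $Var\cup\{s\}$. A *flat* type is built from a primitive type $a_0$ by adding primitive arguments $a_1,\dots,a_r$ in turn, each by $A\mapsto A/a_i$ or $A\mapsto a_i\backslash A$. Every categorial grammar has the same set of FA-structures as a grammar with flat types [3, Theorem 4.2], so we consider only flat grammars.

A *symbol* of arity $r$ is a pair $f=(\alpha,\pi)$ with $\alpha\in\Sigma$ and $\pi\in\{/,\backslash\}^r$. Its *ports* are $0,\dots,r$. A lexical entry amounts to a symbol with a primitive type at each port, and we write it $f(a_0,\dots,a_r)$.

In a partial FA-structure, follow the functor branches from the root down to a letter. This gives a symbol together with its argument subtrees. Recursively, partial FA-structures are in bijection with ranked trees over symbols. We call these trees *structures*. The *size* $|t|$ is the number of nodes, that is, of letters.

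An edge joins port $i\geq 1$ of a node to port $0$ of its $i$-th child. We also attach a *root edge* to port $0$ of the root. A *labelling* gives a primitive type to each edge so that every node becomes a lexical entry. Then $t\in FA(G)$ if and only if $t$ has a labelling with $s$ on the root edge.

A flat grammar is thus a tree automaton with final state $s$. The sets $FA(G)$ are exactly the regular tree languages over finite sets of symbols. We call $G$ and $G'$ *FA-equivalent* if $FA(G)=FA(G')$, and *almost FA-equivalent* if these sets differ by finitely many structures.

### 2.2. Pieces

Cutting an edge of a structure leaves two *pieces*, each with an open edge: a structure below and a *context* above. The hole of a nonempty context is therefore an argument. Cutting the root edge gives the empty context $\diamond$, of size $0$. A context *fits* port $0$, and a structure fits any other port. A node, with pieces fitted to all its ports but one, *assembles* a larger piece.

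The *state* $st(P)$ of a piece is the set of types that its open edge takes in the labellings of $P$. For a context we require $s$ on the root edge, so $st(\diamond)=\{s\}$. A structure cut into $P$ and $P'$ belongs to $FA(G)$ if and only if $st(P)\cap st(P')\neq\emptyset$.

### 2.3. Growth

For $m\ge1$, the numbers of structures and of contexts of size $m$ are
$$\frac1m\binom{2m-2}{m-1}2^{m-1}n^m\qquad\text{and}\qquad\binom{2m}{m}2^{m-1}n^m. \tag{1}$$
Indeed, one counts binary trees with letters at the leaves and slashes at the inner nodes. In a context, one extra leaf is the hole and the slash above it is forced. Both numbers are at most $(8n)^m/4$, and their $m$-th roots tend to $8n$.

The *growth rate* of $G$ is
$$\lambda(G)=\limsup_{m\to\infty}\big|\{t\in FA(G):|t|=m\}\big|^{1/m}.$$

**Lemma 2.1.** *Every grammar satisfies $\lambda(G)<8n$.*

*Proof.* Let $R$ bound the arities in $G$. Define $z$ by $nz\sum_{r\le R}2^{-r}=1/4$, so that $z>1/(8n)$. Let $F_h$ be the sum of $z^{|t|}$ over the structures with arities at most $R$ and at most $h$ levels. Then $F_0=0$ and $F_{h+1}=nz\sum_{r\le R}(2F_h)^r$. By induction, $F_h\le1/4$ for all $h$. Hence $\lambda(G)\le1/z$. □

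## 3. $k$-discrete categorial grammars

A flat grammar is *discrete* if no two entries with the same symbol differ at exactly one port. It is *$k$-discrete* if it is obtained from a discrete grammar over $\Sigma\times\mathbb Z_k$ by erasing the second components, which we call *tags*. Equivalently, the set of types of each letter is a union of $k$ discrete sets. Erasing the tags of a grammar erases the tags of its FA-structures and adds no others.

A flat grammar is *weakly $k$-discrete* if, given a symbol and types at all its ports but one, at most $k$ elements of $Var$ complete them to an entry. Every $k$-discrete grammar is weakly $k$-discrete.

Our constructions give $k$-discrete grammars, and our lower bounds hold for weakly $k$-discrete ones. The results therefore hold for both notions. They also do not depend on whether the condition of discreteness is imposed on $s$.

**Example 3.1.** The grammar of [3, Example 5.1] is not discrete because of the entries
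$$fast\mapsto z_1\backslash(x\backslash s),\quad z_2\backslash(x\backslash s),\quad z_1\backslash z_2 .$$
It is $2$-discrete, since the second type can be given to a homonym of *fast*.

**Lemma 3.2.** *Let $G$ be weakly $k$-discrete, and suppose that $s$ is never an argument. The state of a structure of size $m$ contains at most $k^m$ elements of $Var$. In a context of size $m\ge1$, if the type of the root edge or of the hole is fixed, at most $k^m$ elements of $Var$ can label the other.*

*Proof.* Direct all edges towards the edge whose type is sought, and label them in this order. At each node, all ports but one are already labelled. The last takes a type in $Var$, for which there are at most $k$ choices. □

## 4. Reversible runs on words

We first solve a problem on words, which will be applied to paths in a structure.

Let $X$ be a finite alphabet with weights $w:X\to\{1,\dots,D\}$, extended additively to words. Let $Q$ be a finite set and $\delta:Q\times X\to Q$ a map, also extended to words. Let $Z\subseteq X^*$ be nonempty and closed under factors. Fix $k\ge2$. We assume that, for some $\mu<k^2$,
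$$|\{z\in Z: w(z)\le W\}|=O(\mu^W). \tag{2}$$

A *machine* consists of:

- a finite set $K$ of configurations, some of which are *initial* and some *final*;
- a value $val(\kappa)\in Q$ for each initial or final configuration;
- partial maps $\theta_{x,d}:K\to K$, for $x\in X$ and digit strings $d\in\mathbb Z_k^{w(x)}$;
- a map $\beta:K\times K\to\{0,1\}$.

A *run* on $x_1\cdots x_r$ consists of digit strings $d_1,\dots,d_r$ and configurations $\kappa_0,\dots,\kappa_r$, where $\kappa_0$ is initial, $\kappa_r$ is final and $\kappa_i=\theta_{x_i,d_i}(\kappa_{i-1})$. Its *score* is $\sum_i\beta(\kappa_{i-1},\kappa_i)$.

**Lemma 4.1.** *There are a machine and an integer $T\ge1$ with the following properties.*

(a) *Each $\theta_{x,d}$ is injective. Moreover, $x$, $\kappa$ and $\theta_{x,d}(\kappa)$ determine $d$.*

(b) *No $\theta_{x,d}$ has a final configuration in its domain or an initial one in its range.*

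(c) *A run on $z$ that starts with value $q$ ends with value $\delta(q,z)$.*

(d) *For all $q\in Q$, $z\in Z$ and integers $0\le\zeta\le w(z)/T$, some run on $z$ starts with value $q$ and has score $\zeta$.*

As in reversible computation [2], the machine writes out what it wants to forget. It checks a block $uv$ at its middle, when $u$ has been remembered and $v$ has been guessed. The same digits then serve both to forget $u$ and to guess the next $v$. This double use explains the $k^2$ in (2).

*Proof.* Add two markers $\vdash$ and $\dashv$, which $\delta$ ignores. For $m\ge D$, let $U$ consist of the words of $Z$ of weight at most $m+D$, each optionally preceded by $\vdash$ and optionally followed by $\dashv$. By (2), we can choose $m$ so large that there is an injection
$$code:Q\times U\to\mathbb Z_k^{2m-D}.$$
Put $T=2m$.

A configuration is a tuple $(j,q,b,\rho)$. The *clock* $j$ lies in $\{0,\dots,T-1\}$, and $q\in Q$. The *buffer* $b$ lies in $U\cup U^{-1}$, inside the free group on $X\cup\{\vdash,\dashv\}$. The *register* $\rho\in\mathbb Z_k^T$ has cells $0,\dots,T-1$, and cells $D,\dots,T-1$ form its *code part*. The configuration is initial if $b={\vdash}$ and final if $b={\dashv}^{-1}$. In both cases its value is $q$.

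The map $\theta_{x,d}$ performs the following steps, and is undefined if a requirement fails.

1. Replace $b$ by $bx$, which must belong to $U\cup U^{-1}$.
2. Add the digits of $d$ to the cells $j,\dots,j+w(x)-1$, and advance the clock by $w(x)$. Cell indices and the clock are taken modulo $T$.
3. If the old clock satisfied $j+w(x)\ge T$, make an *exchange*. This requires the buffer to be some $u\in U$, and the code part to be some $code(q',v)$ with $q'=\delta(q,uv)$. Replace $q$ by $q'$, the buffer by $v^{-1}$, and the code part by $code(q,u)$.

Put $\beta(\kappa,\kappa')=1$ exactly when the two registers differ in cell $0$. To deal with the empty word, add for each $q$ an isolated configuration of value $q$ that is both initial and final.

(a) Given $x$, the new clock determines the old one, and so tells whether an exchange took place. The result of an exchange displays $q'$, $v$, $q$ and $u$, so the exchange can be undone. Given $d$, steps 1 and 2 can be undone too. Given instead the old configuration, we recover $d$ by subtracting registers.

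(b) Neither ${\dashv}^{-1}x$ nor ${\vdash}x^{-1}$ belongs to $U\cup U^{-1}$, and an exchange leaves the buffer in $U^{-1}$.

(c) Let $p$ be obtained by applying $\delta$ to the starting value and the prefix read so far. We claim that $\delta(q,u)=p$ when $b=u\in U$, and that $\delta(p,v)=q$ when $b=v^{-1}\in U^{-1}$. The two conditions agree for the empty buffer.

The claim holds initially. Step 1 preserves it, because it either appends $x$ to $u$ or removes $x$ from the front of $v$. An exchange preserves it, because $q'=\delta(q,uv)=\delta(p,v)$. At a final configuration it gives $q=p$.

(d) The isolated configurations settle the empty word. Otherwise write $w(z)=hT+h'$ with $1\le h'\le T$. Put $a=\lceil h'/2\rceil$ and start the clock at $T-a$. Exchanges occur when the weight read first reaches or passes $a,a+T,\dots,a+hT$. They cut $z$ as
$$z=u_0\,y_1\cdots y_h\,v_h,$$
where $w(u_0)<m+D$, $w(v_h)\le m$ and $T-D<w(y_i)<T+D$.

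Write $y_i=v_{i-1}u_i$, where $v_{i-1}$ is the shortest prefix of weight at least $m$. Both factors have weight less than $m+D$. Prefix $\vdash$ to $u_0$ and append $\dashv$ to $v_h$. All the $u_i$ and $v_i$, and their factors, now belong to $U$.

We want the exchange numbered $i$, for $0\le i\le h$, to replace $u_i$ by $v_i^{-1}$. This prescribes the code part just before it. For the first exchange, we obtain the prescribed code by choosing the initial register. Between two exchanges, every cell of the code part receives exactly one digit, so we obtain it by choosing these digits. The last buffer is then ${\dashv}^{-1}$.

Cell $0$ is outside the code part, and it receives a digit in at least $\lfloor w(z)/T\rfloor$ steps. Choose $\zeta$ of these digits to be $1$ and the others to be $0$. □

## 5. From growth rate to discreteness

In this section, $G$ is a grammar with $FA(G)$ infinite and $\lambda(G)<k^2$. In particular $k\ge2$. We use only the symbols of $G$, whose arities are at most $R$. States always refer to $G$ and ignore tags. We construct a discrete grammar $G^*$ over $\Sigma\times\mathbb Z_k$.

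### 5.1. Paths

Let $Q$ be the set of all sets of primitive types of $G$. A *link* is a tuple
$$x=(f,e,o,(q_i)_{i\ne e,o}),$$
where $e$ and $o$ are distinct ports of $f$, and each $q_i$ is the state of some piece fitting port $i$. Let $\ell_i$ be the least size of such a piece, and put $w(x)=1+\sum_i\ell_i$. Define
$$\delta(q,x)=\{a_o : f(a_0,\dots,a_r)\text{ is an entry of }G,\ a_e\in q,\ a_i\in q_i\text{ for }i\ne e,o\}.$$
The set $X$ of links is finite. Choose $D$ to bound all their weights, as well as the least size of a structure, and of a context, with any given realizable state.

A directed simple path of edges in a structure spells a word of links. Each node crossed contributes its symbol, the ports where the path enters and leaves, and the states of the pieces at its other ports. The piece *behind* a directed edge is the one it points away from. If a path spells $z$ and the piece behind its first edge has state $q$, then the piece behind its last edge has state $\delta(q,z)$.

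Let $Z$ be the set of words spelled by paths in members of $FA(G)$. It is closed under factors.

**Lemma 5.1.** *The set $Z$ satisfies (2).*

*Proof.* Take a path in some $t\in FA(G)$ that spells a nonempty word $z$ of weight at most $W$. Replace each piece hanging from the path, and the two pieces at its ends, by a smallest piece of the same kind and state. The result is in $FA(G)$, has size at most $W+2D$, and its path still spells $z$. This structure and an ordered pair of its edges determine $z$. So the number of such words is at most
$$(W+2D)^2\,\big|\{t\in FA(G):|t|\le W+2D\}\big|.$$
Any $\mu$ with $\lambda(G)<\mu<k^2$ is suitable. □

We fix the machine and the integer $T$ given by Lemma 4.1.

### 5.2. The lexicon

We choose the following data, in this order.

- Put $H=|K|k^D+1$. Let $\iota$ inject the pairs $(\kappa,c)$, with $\kappa$ final and $0\le c<k^D$, into $\mathbb Z_H\setminus\{0\}$. We view such a $c$ as a string of $D$ digits.
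- Choose $M$ and an injection $spell:\{\uparrow,\downarrow\}\times K\times\mathbb Z_H\to\mathbb Z_k^M$.
- Let $N$ be the number of untagged pieces of size at most $M$. Let $\nu$ map them bijectively onto $\mathbb Z_N$. We apply $\nu$ to tagged pieces by ignoring their tags.

The tags of a piece are always listed in prefix order.

The grammar $G^*$ has two sorts of primitive types. The *small types* are the tagged pieces of size at most $M$, and we identify $\diamond$ with $s$. The *core types* are the tuples
$$(\eta,\kappa,c,g)\in\{\uparrow,\downarrow\}\times K\times\mathbb Z_H\times\mathbb Z_N .$$
A core type is *closed* if $\kappa$ is final and $0\le c<k^D$.

Each type has a direction: $\uparrow$ for a structure, $\downarrow$ for a context, and $\eta$ for a core type. A type *enters* a node if it has direction $\downarrow$ at port $0$, or direction $\uparrow$ at another port. Otherwise it *leaves* the node.

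A symbol $f$ with tag $\tau$ receives all entries of the following three kinds.

**Small entries.** All ports but one carry entering small types. The tagged piece $P$ that they assemble with the node has size at most $M$. The remaining port carries $P$, which leaves the node.

**End entries.** All ports but one carry entering small types, and the assembled piece $P$ has size greater than $M$. The remaining port carries a core type $(\eta,\kappa,c,g)$. The tags of $P$ are $spell(\eta,\kappa,c)$ followed by zeros. If $\gamma$ is the sum of $\nu$ over the small types of the entry, one of the following holds.

- *Source:* the core type leaves, $\kappa$ is initial, $val(\kappa)=st(P)$ and $g=\gamma$.
- *Sink:* the core type enters, $\kappa$ is final, $val(\kappa)\cap st(P)\ne\emptyset$ and $g=-\gamma$.

**Inner entries.** A *main* port $e$ carries an entering core type $(\eta,\kappa,c,g)$. A port $o$ carries a leaving core type $(\eta',\kappa',c',g')$. Every other port $i$, called a *side* port, carries an entering type, which is either

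- a small type $P_i$, in which case we put $q_i=st(P_i)$, or
- a closed type $(\eta_i,\kappa_i,c_i,g_i)$, in which case we put $q_i=val(\kappa_i)$.

The tuple $x=(f,e,o,(q_i))$ must be a link. Each side port supplies $\ell_i$ digits, namely the first $\ell_i$ tags of $P_i$ or the first $\ell_i$ digits of $c_i$. This makes sense because $\ell_i\le|P_i|$ and $\ell_i\le D$. The remaining tags of $P_i$ must be zero. Let $d\in\mathbb Z_k^{w(x)}$ be $\tau$ followed by the supplied digits, in the order of the ports. We require
$$\kappa'=\theta_{x,d}(\kappa), \tag{3}$$
$$c'=c+\sum_{i\text{ closed}}\iota(\kappa_i,c_i), \tag{4}$$
$$g'=g+\beta(\kappa,\kappa')+\sum_{i\text{ closed}}g_i+\sum_{i\text{ small}}\nu(P_i), \tag{5}$$
where the sums range over side ports.

Equation (3) runs the machine along a path. Equations (4) and (5) are checksums from which a missing side type can be recovered.

The type $s$ is never an argument in $G^*$. At a port $i\ge1$ it would be a leaving small type, and these are nonempty pieces.

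### 5.3. Correctness

**Lemma 5.2.** *The grammar $G^*$ is discrete.*

*Proof.* Take two entries with the same tagged symbol that agree outside a port $i$. We show that they agree at $i$.

Call a port *active* if it carries an entering core type whose configuration is not final, or a leaving core type whose configuration is not initial. Small entries and end entries have no active port. By Lemma 4.1(b), an inner entry has exactly two, one entering and one leaving. So if one of our entries is inner, then both are, with the same ports $e$ and $o$.

If one entry were small and the other an end entry, then $i$ would be the core port of the latter. The other ports would assemble the same piece in both, and its size would be both at most $M$ and greater than $M$. Hence the two entries are of the same kind.

*Two small entries.* If a port other than $i$ is leaving, its type is the assembled piece, which determines all the other types. Otherwise both entries carry the assembled piece at $i$.

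*Two end entries.* They have the same core port. If it is $i$, they assemble the same $P$. The tags of $P$ determine $\eta$, $\kappa$ and $c$, and then $g=\pm\gamma$ is determined. If it is not $i$, the common value $g$ determines $\gamma$, and so the untagged piece at $i$. The common value $spell(\eta,\kappa,c)$ then determines its tags.

*Two inner entries.* If $i$ is $e$ or $o$, the entries have the same $x$ and $d$. The configuration at $i$ is determined by (3), since $\theta_{x,d}$ is injective. The direction is forced, and the last two components follow from (4) and (5).

Suppose that $i$ is a side port. Its contribution to (4) is the same in both entries. If this contribution is nonzero, both types are closed and have the same $(\kappa_i,c_i)$, and (5) determines $g_i$. If it is zero, both types are small, and (5) determines the untagged piece. The entries then have the same $x$. By Lemma 4.1(a) they have the same $d$, so the two pieces have the same tags. □

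**Lemma 5.3.** *Erasing the tags of a member of $FA(G^*)$ gives a member of $FA(G)$.*

*Proof.* Take a labelling in $G^*$ with $s$ on the root edge. The root edge enters the root, and every other edge leaves exactly one of its two ends. Each node has at most one leaving port. By counting edges, exactly one node has none. This node uses a sink entry, and all edges point towards it.

We prove two claims together, by induction along the directions.

1. A small type is equal to the tagged piece behind its edge.
2. If a core type has a final configuration, the value of this configuration is the state of the piece behind its edge.

The first claim holds for the root edge. Any other edge with a small type leaves a small entry, so the claim follows from the induction hypothesis.

For the second, walk backwards from the edge through main ports until a source is reached. The configurations on this path form a run. By the induction hypothesis, its starting value is the state of the piece behind its first edge, and its links are those that the path spells. Lemma 4.1(c) gives the claim.

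The sink condition now says that the states of two complementary pieces intersect. □

**Lemma 5.4.** *Every sufficiently large $t\in FA(G)$ has a tagging in $FA(G^*)$.*

*Proof.* Call an edge of $t$ a *core edge* if both of its pieces have size greater than $M$. If there is no core edge, direct each edge away from a piece of size at most $M$, with the root edge pointing to the root. Some node has no outgoing edge, so $|t|\le1+(R+1)M$. We may thus assume that core edges exist.

An edge lying between two core edges is a core edge, so these edges form a tree, the *core*. The rest of $t$ consists of *hanging pieces*, of size at most $M$, attached to nodes of the core. The core has degree at most $R+1$ and at least $|t|/(1+(R+1)M)$ nodes. For large $t$, it therefore contains a path between two of its leaves that crosses at least $TN$ nodes. We call it the *long path*.

Choose one end of the long path as the sink, and direct all edges of $t$ towards it. The other leaves of the core will be sources. At each inner node of the core, choose one entering core edge as the main edge, following the long path at the nodes that it crosses.

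The core edges are now partitioned into directed paths, called *tracks*. Each track starts at a source, continues through main ports, and ends at a side port or at the sink. The long path is the track that ends at the sink. We label $t$ in five steps.

*Step 1: configurations.* Each track spells a word of $Z$. By Lemma 4.1(d), choose a run on this word whose starting value is the state of the piece behind the first edge. Put its configurations on the edges of the track. By Lemma 4.1(c), its final value is the state of the piece behind the last edge.

Treat the long path last. Its weight is at least $TN$, so its score can be chosen to ensure that
$$\sum_{\text{tracks}}\text{score}\;+\sum_{\text{hanging pieces }P}\nu(P)\equiv0\pmod N. \tag{6}$$
The second sum does not depend on tags, so it is already known.

*Step 2: digits.* At each inner node of the core, the run prescribes a digit string $d$. Distribute it as in the definition of inner entries, padding with zeros. This fixes the tag of the node, the tags of its hanging pieces, and a value $c<k^D$ on the last edge of each track that ends there. Put $c=0$ on the last edge of the long path.

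*Step 3: the components $c$.* All terms $\iota(\kappa_i,c_i)$ are now known. Use (4) backwards along each track to define $c$ on its other edges.

*Step 4: the remaining tags.* Each leaf of the core, with its hanging pieces, forms a piece of size greater than $M$. These pieces are disjoint and still untagged. Tag each with $spell(\eta,\kappa,c)$ followed by zeros, using the data on its core edge.

*Step 5: the components $g$.* Put $g=\gamma$ at each source and propagate by (5). By (6), the edge entering the sink receives the required value $-\gamma$.

Finally, label each non-core edge by the tagged piece behind it. The root edge receives $s$. Nodes outside the core become small entries, leaves of the core become end entries, and its other nodes become inner entries. □

**Theorem 5.5.** *If $\lambda(G)<k^2$, there is a $k$-discrete grammar $G'$ such that $FA(G')$ is a cofinite subset of $FA(G)$. Moreover, $s$ is never an argument in $G'$.*

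*Proof.* If $FA(G)$ is finite, take the empty lexicon. Otherwise erase the tags of $G^*$ and apply Lemmas 5.2–5.4. □

**Remark 5.6.** The size of the vocabulary plays no role in Theorem 5.5. For instance, two homonyms suffice whenever $\lambda(G)<4$. The theorem also applies to any regular tree language over a ranked alphabet, by giving each ranked letter one fixed sequence of slashes.

## 6. The hierarchy collapses

### 6.1. Almost FA-equivalence

We now show that the square in Theorem 5.5 cannot be improved. The proof combines a rectangle argument, as used in communication complexity [9], with an estimate on walks that is a case of Ostrowski's eigenvalue bound [10].

**Lemma 6.1.** *Let $k^2<8n$ and $\varepsilon>0$. There is a grammar $G$ over $\Sigma$, with $\lambda(G)<k^2+\varepsilon$, that is not almost FA-equivalent to any weakly $k$-discrete grammar.*

*Proof.* By (1), for large $m$ there is a set $Y$ of exactly $k^{2m}+1$ contexts of size $m$, and $|Y|^{1/m}<k^2+\varepsilon$. Identify $Y$ with $\{0,\dots,|Y|-1\}$. Choose a prime $p>|Y|$ and consider the regular language
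$$\Lambda=\Big\{y_1\cdots y_r\in Y^*:\ \sum_{i<r}y_iy_{i+1}\equiv0\pmod p\Big\}.$$
For $0\le j<p$, appending $0\,1^{j+1}0^{p-1-j}$ to a word adds $j$ to the sum. So $\Lambda$ has at least $|Y|^{r-p-1}$ words of each length $r>p$.

Fix a structure $t_0$ of size $m$. Fix a context $C_0$ whose root has arity $m+1$, its children being $m$ leaves and the hole. Put
$$\langle y_1\cdots y_r\rangle=C_0[y_1[\cdots y_r[t_0]\cdots]].$$
If $|y|=m\le|u|$, then $u$ is the only subtree of $y[u]$ of size $|u|$. Hence $z\mapsto\langle z\rangle$ is injective. The set $\langle\Lambda\rangle$ is a regular tree language, so it equals some $FA(G)$, and $\lambda(G)\le|Y|^{1/m}$.

Suppose that $G'$ is weakly $k$-discrete and almost FA-equivalent to $G$. Delete the entries that occur in no parse. If $s$ were still an argument, some nonempty context would map $FA(G')$ into itself. Then $FA(G')$ would contain infinitely many structures with a node of arity $m+1$ below the root, whereas $FA(G)$ contains none. So Lemma 3.2 applies to $G'$.

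Form a word automaton over $Y$ whose states are the type variables of $G'$. It has a transition $a\xrightarrow{y}b$ when $y$ has a labelling with $a$ on the root edge and $b$ in the hole. Its initial states are the variables in $st(C_0)$, and its final states are those in $st(t_0)$, both computed in $G'$. It accepts $z$ exactly when $\langle z\rangle\in FA(G')$. For some $E$, it therefore agrees with $\Lambda$ on all words of length at least $E$. By Lemma 3.2, a state has at most $k^m$ incoming and $k^m$ outgoing transitions with any given label.

Let $\Gamma$ be the multigraph of the transitions that occur on an accepting path with at least $E$ transitions on either side. Suppose that a state has incoming labels $x\ne x'$ and outgoing labels $y\ne y'$ in $\Gamma$. Then there are prefixes $ux,u'x'$ and suffixes $yv,y'v'$ whose four concatenations all belong to $\Lambda$. The alternating sum of the four congruences is
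$$(x-x')(y-y')\equiv0\pmod p,$$
which is impossible. Thus every state has at most one incoming label or at most one outgoing label. Its degrees in $\Gamma$ satisfy
$$in(a)\,out(a)\le B^2,\qquad\text{where }B=k^m\sqrt{|Y|}<|Y|.$$

Consider the walks of length $r$ in $\Gamma$, with successive states $a_0,\dots,a_r$. Each of the sums
$$\sum_{\text{walks}}\ \prod_{i<r}\frac1{out(a_i)},\qquad \sum_{\text{walks}}\ \prod_{i>0}\frac1{in(a_i)}$$
is at most $|Var|$. By the Cauchy–Schwarz inequality, so is the sum of the geometric means of the two products. Each geometric mean is at least $B^{1-r}/(|Y|k^m)$, so there are $O(B^r)$ walks.

The automaton therefore accepts only $O(B^r)$ words of length $r+2E$. Since $B<|Y|$, this contradicts the lower bound on the number of words of $\Lambda$. □

**Theorem 6.2.** *Every categorial grammar over $n$ letters is almost FA-equivalent to a $k$-discrete grammar if and only if $k^2\ge8n$. If $k^2<8n$, some $(k+1)$-discrete grammar is not almost FA-equivalent to any $k$-discrete one.*

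*Proof.* If $k^2\ge8n$, apply Lemma 2.1 and Theorem 5.5. Otherwise take the grammar of Lemma 6.1 with $\varepsilon=1$. Its growth rate is less than $(k+1)^2$, so by Theorem 5.5 it is almost FA-equivalent to a $(k+1)$-discrete grammar. □

Up to finitely many structures, the hierarchy thus has exactly $\lceil\sqrt{8n}\,\rceil$ distinct levels. There are three for one letter and four for two letters.

### 6.2. FA-equivalence

It remains to generate the finitely many missing structures. These turn out to need more homonyms than all the others.

**Lemma 6.3.** *Every finite set $F$ of structures is $FA(G)$ for some $13n$-discrete grammar $G$ in which $s$ is never an argument.*

*Proof.* We use $h=8n$ *ordinary* tags and $5n$ *central* tags. In each $t\in F$, choose a centroid, that is, a node such that the pieces at all its ports have size at most $|t|/2$. Call these pieces the *branches*. The centroid will receive a central tag, and all other nodes ordinary tags.

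Given such taggings, direct the edges of each $t$ towards its centroid and label each edge by the tagged piece behind it, with $\diamond=s$. Collect the resulting entries. As in Lemma 5.3, any parse with these entries has exactly one central node, and each of its types is the piece behind the edge. So the grammar generates exactly the tagged members of $F$.

The entries with ordinary tags form a discrete set, by the argument for small entries in Lemma 5.2. We have to choose the tags so that no two central entries with the same tagged symbol differ at exactly one port.

Treat the members of $F$ in order of increasing size. Let $t$ have size $m$ and branches of sizes $m_i$. It has $5n\,h^{m-1}$ taggings. An earlier structure can conflict with $t$ at port $i$ only if it has the same central symbol and the same untagged branches outside $i$. Its branch at $i$ is then a different piece of size at most $m_i$.

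There is no such piece if $m_i=0$. Otherwise, by (1), there are at most
$$\frac14\sum_{j=1}^{m_i}h^j\le\frac27h^{m_i}.$$
Each of these earlier structures excludes $h^{m_i}$ taggings of $t$. The function $x\mapsto h^{2x}/x$ increases for $x\ge1$, and $m_i\le m/2$. The number of excluded taggings is therefore at most
$$\frac27\sum_{m_i\ge1}h^{2m_i}\le\frac27\sum_i\frac{2m_i}{m}\,h^m<\frac47h^m<5n\,h^{m-1}.$$
So some tagging of $t$ is available. □

**Theorem 6.4.** *Every categorial grammar over $n$ letters is FA-equivalent to a $16n$-discrete grammar. If $k<8n$, some finite set of structures is not $FA(G)$ for any weakly $k$-discrete $G$.*

*Proof.* Apply Lemma 2.1 and Theorem 5.5 with $\lceil\sqrt{8n}\,\rceil\le3n$ tags. Apply Lemma 6.3 to the missing structures. Take the union of the two lexicons, using disjoint tags and disjoint type variables. Since $s$ is never an argument, a parse uses only one of the lexicons. This proves the first assertion.

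For the second, let $\mathcal C$ and $\mathcal T$ be the sets of contexts and structures of size $m$. As in Lemma 6.1, the structures $C[t]$ with $(C,t)\in\mathcal C\times\mathcal T$ are distinct. There are thus $2^{|\mathcal C||\mathcal T|}$ sets of such structures.

Suppose that one of these sets is $FA(G)$, where $G$ is weakly $k$-discrete and has no unused entry. All its members have the same size, so $s$ is never an argument. The set is determined by the sets $st(P)\cap Var$ for $P\in\mathcal C\cup\mathcal T$, and each of these has at most $k^m$ elements by Lemma 3.2.

Put $J=(|\mathcal C|+|\mathcal T|)k^m$. Up to renaming variables, there are at most $(J+1)^J$ such families. By (1),
$$J\log_2(J+1)=(8nk)^{m+o(m)},\qquad|\mathcal C||\mathcal T|=(8n)^{2m+o(m)}.$$
If $k<8n$ and $m$ is large, some set is not obtained. □

## 7. Learning with homonyms

On any enumeration of the FA-structures of a discrete grammar, the outputs of the algorithm *infer* of Besombes and Marion are eventually FA-equivalent to that grammar [3, Theorem 7.4 and its proof]. Our results describe what this one algorithm can reach when homonyms are distinguished in the examples.

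**Corollary 7.1.** *Let $G$ be a categorial grammar over $n$ letters. There is a set of tagged structures, using at most $16n$ tags, whose untagged image is $FA(G)$ and which has the following property. On any enumeration of it, the outputs of* infer*, with their tags erased, are eventually FA-equivalent to $G$. If finitely many structures may be omitted, $\lceil\sqrt{8n}\,\rceil$ tags suffice, and no smaller number suffices for all $G$.*

*Proof.* Use the FA-structures of the tagged discrete grammars behind Theorems 6.4 and 5.5. Conversely, every output of *infer* is discrete, so erasing $k$ tags gives a weakly $k$-discrete grammar. Lemma 6.1 then applies. □

The tagging depends on $G$, and the discrete grammar may be much larger than $G$. The corollary bounds the annotation of each word, not the number of examples. Our last example shows that the tags must be visible to the learner.

**Example 7.2.** Over one letter $\alpha$, let $G_j$ have the following entries, where $u_0=s$:
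$$\begin{aligned}
\alpha&\mapsto v_0,\quad u_i/u_{i+1},\quad v_{i+1}/v_i &&(0\le i<j),\\
\alpha&\mapsto u_i/v_i &&(0\le i\le j).
\end{aligned}$$
Each line is a discrete set, so $G_j$ is $2$-discrete. It generates the right-branching structures, with all slashes $/$, of sizes $2,4,\dots,2j+2$. The union of this strictly increasing chain is generated by the $2$-discrete grammar
$$\alpha\mapsto x,\quad s/x,\quad x/y,\quad y/x .$$
By Gold's argument [7], a class that contains an infinite strictly increasing chain and its union is not identifiable from positive data. So for $k\ge2$, the $k$-discrete grammars are not identifiable from untagged FA-structures, whereas the $k$-valued grammars are [8].

## References

[1] D. Angluin, Inference of reversible languages. *J. ACM* **29** (1982) 741–765.

[2] C.H. Bennett, Logical reversibility of computation. *IBM J. Res. Develop.* **17** (1973) 525–532.

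[3] J. Besombes and J.-Y. Marion, Learning discrete categorial grammars from structures. *RAIRO-Theor. Inf. Appl.* **42** (2008) 165–182.

[4] S. Crespi Reghizzi and P. San Pietro, From regular to strictly locally testable languages, in *WORDS 2011*. *Electron. Proc. Theor. Comput. Sci.* **63** (2011) 103–111.

[5] S. Crespi Reghizzi and P. San Pietro, Homomorphic characterization of tree languages based on comma-free encoding, in *Language and Automata Theory and Applications (LATA 2021)*. Springer (2021).

[6] P. García, E. Vidal and F. Casacuberta, Local languages, the successor method, and a step towards a general methodology for the inference of regular grammars. *IEEE Trans. Pattern Anal. Mach. Intell.* **9** (1987) 841–845.

[7] E.M. Gold, Language identification in the limit. *Inform. Control* **10** (1967) 447–474.

[8] M. Kanazawa, *Learnable Classes of Categorial Grammars*. CSLI (1998).

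[9] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press (1997).

[10] A. Ostrowski, Über das Nichtverschwinden einer Klasse von Determinanten und die Lokalisierung der charakteristischen Wurzeln von Matrizen. *Compositio Math.* **9** (1951) 209–226.

[11] Y. Sakakibara, Efficient learning of context-free grammars from positive structural examples. *Inform. Comput.* **97** (1992) 23–60.
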